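# The Chvátal rank of random integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of the number of rounds of Chvátal–Gomory cuts needed to reach the integer hull of $\{x: Ax=b,\ x\ge 0\}$. Here $m$ and $n$ are fixed, and $A\in\mathbb Z^{m\times n}$ is random in the model of Celaya and Henk, with $\sqrt{\det AA^\top}\le T$ and $T\to\infty$. The order is $\log T\sqrt{\log\log T}$ whenever $n-m\ge3$, and $\log T$ when $n-m=2$. With probability at least $1-\varepsilon$, and up to constants depending on $n$ and $\varepsilon$, the upper bound holds for every integral $b$, and the lower bound holds for all but an $\varepsilon$-fraction of the integral $b$ in the cone of $A$. The proof uses a deterministic theorem that expresses the worst Chvátal rank of the systems $p\le By\le q$, up to a factor depending on the dimension, through pairs of primal and dual lattice vectors.

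**Mathematics Subject Classification** 90C10 · 11H06 · 52C07 · 37A17

## 1 Introduction

Let $A\in\mathbb Z^{m\times n}$ have rank $m$, let $b\in\mathbb Z^m$, and consider the polyhedron
$$\mathcal P(A,b)=\{x\in\mathbb R^n: Ax=b,\ x\ge0\}.$$
Finitely many rounds of Chvátal–Gomory cuts turn it into its integer hull. The least number of rounds is its *Chvátal rank*, written $\operatorname{cr}\mathcal P(A,b)$.

Cook, Gerards, Schrijver and Tardos [9] bounded two quantities in terms of the constraint matrix alone: the proximity of integer to fractional solutions, and the Chvátal rank. Both can grow linearly with $\Delta(A)=\sqrt{\det AA^\top}$, and hence exponentially with the encoding length. Celaya and Henk [5] showed that for proximity this is exceptional. For random $A$ with $\Delta(A)\le T$, an asymptotic version of proximity is typically of order at most $\Delta(A)^{1/d}$, where $d=n-m$.

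We show that in the same model the Chvátal rank is exponentially smaller than in the worst case, and we find its exact order. For fixed $m,n$ and a typical $A$,
$$\max_b\ \operatorname{cr}\mathcal P(A,b)\quad\text{has order}\quad
\ell_d(T):=\begin{cases}\log T,& d=2,\\ \log T\,\sqrt{\log\log T},& d\ge3.\end{cases}\tag{1}$$
Moreover, most right-hand sides attain this order. Theorem 1 gives the precise statement. The order is the same for all $d\ge3$ because the slowest part of the procedure already occurs in dimension three. For $d=1$ the rank is at most one.

### 1.1 Related work

Earlier work on random integer programs treats proximity [1,5] and integrality gaps [4]. Oertel, Paat and Weismantel [20] fix $A$ and measure sets of right-hand sides by asymptotic density, as we do in the lower bound. Aliev and Letchford [2] apply Schmidt's theorems on random sublattices to the iterates of a single random Chvátal–Gomory cut. For $d=2$, the logarithm in (1) parallels the typical size of the largest partial quotient of a rational number [16]. We know of no earlier determination of the typical Chvátal rank in a fixed dimension $d\ge3$.

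In fixed dimension, the worst-case rank bound of [9] is a polynomial in the largest subdeterminant whose degree grows with the dimension. Theorem 2 gives a linear bound. For polytopes in $[0,1]^n$, Eisenbrand and Schulz [12] proved the bound $O(n^2\log n)$ by deriving an inequality from a chain of coarser ones. Del Pia [11] recently removed the logarithm by choosing each member of the chain optimally within a window of scales. Proposition 1 uses the same scheme, and Lemma 1 is a version for general norms of his estimate for the $\ell_1$-norm.

Our variance argument on the space of lattices follows the method used for logarithm laws by Kleinbock and Margulis [19].

### 1.2 Outline of proof

Each basis of $A$ determines a lattice $\Gamma\subseteq\mathbb Z^d$, that of Gomory's group relaxation [13]. The relevant parameter $\theta(\Gamma)$ is the reciprocal of the least nonzero value of $\sum_i|u_iw_i|$, where $u\in\Gamma$ and $w$ lies in the dual lattice.

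In Sect. 3 we show that a polyhedron has small rank if no point outside its integer hull is the midpoint of a long segment in a lattice direction. In Sect. 4 we show that this condition holds, with length of order $\theta$, once the integer hulls of all proper subsystems have been reached. This bounds the rank by a multiple of $\theta$.

Section 5 finds the typical size of $\theta$. The estimates behave as follows. Pairs $(u,w)$ on $k\ge3$ coordinates with $\sum|u_iw_i|\le1/R$ occur with frequency about $(\log T/R)^{k-1}\log\log T$. The threshold for $R$ is thus largest when $k=3$, which explains (1). In Sect. 6 we turn such a pair, with $u$ positive, into a lower bound for most right-hand sides.

We do not estimate how the constants depend on the dimension.

## 2 Main result and notation

### 2.1 Notation

Throughout, $m\ge1$ and $n=m+d$ are fixed. Constants implied by $\ll$ and $O(\cdot)$ depend only on $n$ unless stated otherwise. In Sects. 3.2, 3.3 and 4 they depend only on $d$.

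For a rational polyhedron $Q$, we write $Q_I$ for the convex hull of its integer points. The Chvátal closure $Q^{(1)}$ consists of the points of $Q$ that satisfy $v\cdot y\le\lfloor\beta\rfloor$ whenever $v$ is integral and $v\cdot y\le\beta$ is valid for $Q$. Its iterates $Q^{(k)}$ are rational polyhedra, and $\operatorname{cr}Q$ is the least $k$ with $Q^{(k)}=Q_I$; see [23, Ch. 23].

Closure preserves inclusions. It commutes with unimodular maps, with restriction to a rational affine hull containing integer points, and with factoring out a rational subspace of the lineality space.

The dual of a lattice $\Gamma$ is $\Gamma^*$. Its Euclidean successive minima are $\lambda_i(\Gamma)$, and $|\cdot|$ is the Euclidean norm.

### 2.2 Definition of $\theta$

For $u,w\in\mathbb R^k$ put $[u,w]=\sum_i|u_iw_i|$. For a lattice $\Gamma\subseteq\mathbb Z^k$ of rank $k$, let
$$\theta(\Gamma)=\max\bigl\{1/[u,w]:\ u\in\Gamma,\ w\in\Gamma^*,\ [u,w]\ne0\bigr\}.$$
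We have $1\le\theta(\Gamma)\le\det\Gamma$. For the first inequality, take $u$ primitive in $\Gamma$ on a coordinate axis, and $w$ with $u\cdot w=1$. The second holds because $(\det\Gamma)\Gamma^*\subseteq\mathbb Z^k$.

Let $B$ be an integral matrix with $d$ columns and rank $d$. We write $B_i$ for its rows and $B_\tau$ for the submatrix with rows in $\tau$. Set
$$\theta(B)=\max\{\theta(B_\tau\mathbb Z^d):\ |\tau|=d,\ \det B_\tau\ne0\}.$$

For the matrix $A$, subscripts select columns. If $A_\sigma$ is square and nonsingular, we call $\sigma$ a *basis*, put $\tau=[n]\setminus\sigma$, and define
$$\Gamma_\sigma=\{x\in\mathbb Z^\tau: A_\tau x\in A_\sigma\mathbb Z^m\}.$$
This is the projection of $\ker A\cap\mathbb Z^n$ to $\mathbb Z^\tau$. Hence, if the columns of $B$ form a lattice basis of $\ker A\cap\mathbb Z^n$, then
$$\theta(B)=\max_\sigma\theta(\Gamma_\sigma).\tag{2}$$

### 2.3 Main result

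Let $\mathcal A(T)$ be the finite set of matrices $A\in\mathbb Z^{m\times n}$ with $\Delta(A)\le T$ whose maximal minors have greatest common divisor one, taken modulo unimodular row operations. Let $\mathbf P$ be the uniform distribution on $\mathcal A(T)$. This is the model of [5].

Let $\operatorname{cone}A$ be the cone spanned by the columns of $A$. The *upper density* of a set $E\subseteq\mathbb Z^m\cap\operatorname{cone}A$ is
$$\limsup_{H\to\infty}\frac{|E\cap[-H,H]^m|}{|\mathbb Z^m\cap\operatorname{cone}A\cap[-H,H]^m|}.$$
Our density bounds hold for every representative of $A$.

**Theorem 1.** *Let $d\ge2$ and $\varepsilon>0$. There is $K=K(n,\varepsilon)$ such that, for all sufficiently large integers $T$, a random $A\in\mathcal A(T)$ has both of the following properties with probability at least $1-\varepsilon$.*

1. *For every $b\in\mathbb Z^m$ we have $\operatorname{cr}\mathcal P(A,b)\le K\ell_d(T)$. The same holds if $x\ge0$ is replaced by arbitrary rational lower and upper bounds on the variables.*
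2. *For all $b\in\mathbb Z^m\cap\operatorname{cone}A$ outside a set of upper density at most $\varepsilon$, we have $\operatorname{cr}\mathcal P(A,b)\ge\ell_d(T)/K$.*

Since $\varepsilon$ is arbitrary, we may condition on any event whose probability is bounded away from zero. In particular, Theorem 1 holds for knapsacks whose coefficient vector is a uniform primitive element of $\{1,\dots,T\}^n$.

The deterministic ingredient is the following.

**Theorem 2.** *Let $B$ be an integral matrix with $d$ columns and rank $d$. Let $r(B)$ be the supremum of the Chvátal ranks of the polyhedra $\{y\in\mathbb R^d:p\le By\le q\}$, where the entries of $p,q$ are rational or infinite. Then*
$$\tfrac12\,\theta(B)\le r(B)\le C_d\,\theta(B),$$
*where $C_d$ depends only on $d$. In particular, $r(B)\le C_d\max_\tau|\det B_\tau|$.*

The linear dependence on the minors cannot be improved. The triangle with vertices $(0,0)$, $(0,1)$, $(j,\frac12)$ has a description with minors at most $4j$, and its rank is at least $j$ [23, §23.3].

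## 3 Geometry of numbers and Chvátal closures

### 3.1 Facts about lattices

We use Minkowski's two theorems and the following standard facts; see [14], and [15] for (G2). The constants depend only on the rank of the lattice.

**(G1)** Suppose every nonzero vector of the dual of a lattice has dual norm at least $1/R$, for some norm. Then the lattice has a basis of vectors of norm $\ll R$. This is Mahler's transference theorem combined with basis reduction.

**(G2)** A lattice has $\ll\prod_{i:\lambda_i\le r}(r/\lambda_i)$ points of Euclidean norm at most $r$.

We also need results of Schmidt [21,22]; see also [17].

**(G3)** As $T\to\infty$, we have $|\mathcal A(T)|\sim cT^n$ with $c>0$. The law of $\ker A$ converges weakly to the rotation-invariant probability measure on the Grassmannian.

### 3.2 Facts about closures

Let $Q\subseteq\mathbb R^d$ be a rational polyhedron. The next three statements are Lemmas 2, 3 and 5 of [7]. They go back to [8], [3] and [6], respectively.

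**(C1)** If $Q_I=\emptyset$, then $\operatorname{cr}Q\ll1$.

**(C2)** Let $w\in\mathbb Z^d$ and $s\ge0$. If $w\cdot y\le\beta$ is valid for $Q_I$ and $w\cdot y\le\beta+s$ is valid for $Q$, then $w\cdot y\le\beta$ is valid after $O(1+s)$ rounds.

**(C3)** Let $x\in Q$ and $u\in\mathbb Z^d$, and suppose the ray $x+\mathbb R_{\ge0}u$ meets $Q_I$. Then $\operatorname{cr}Q\ge\min\{t\ge0:x+tu\in Q_I\}$.

### 3.3 Polyhedra without long segments

**Lemma 1.** *Let $\|\cdot\|$ be a norm for which every point of $\mathbb R^d$ is within distance $\rho$ of $\mathbb Z^d$. For $v\in\mathbb R^d$ and $j\in\mathbb Z$ put*
$$\epsilon_j=\min\{\|w-tv\|:\ w\in\mathbb Z^d,\ 3^j\le t\le3^{j+1}\}.$$
*Then $\sum_j\epsilon_j\le6d\rho$.*

*Proof.* Fix $i\ge1$. In the torus $\mathbb R^d/\mathbb Z^d$, let $U(s)$ be the closed $2^{-i}\rho$-neighbourhood of $\{tv:0\le t\le s\}$. The balls of this radius centred at the points of $2^{-i}\mathbb Z^d$ cover the torus. So $U(s)$ has measure at least $2^{-id}$.

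If $\epsilon_j>2^{1-i}\rho$, then $U(3^j)$ and $U(3^j)+2\cdot3^jv$ are disjoint subsets of $U(3^{j+1})$. Thus the measure at least doubles from $U(3^j)$ to $U(3^{j+1})$. This can happen for at most $id$ indices $j$. Since every $\epsilon_j\le\rho$, we obtain
$$\sum_j\epsilon_j\le\sum_{i\ge2}id\,2^{2-i}\rho=6d\rho.\qquad\square$$

**Proposition 1.** *Let $Q\subseteq\mathbb R^d$ be a rational polyhedron and $R\ge1$. Suppose that $x\in Q_I$ whenever $x+Ru$ and $x-Ru$ both lie in $Q$ for some $u\in\mathbb Z^d\setminus\{0\}$. Then $\operatorname{cr}Q\ll R$.*

*Proof.* By (C1) we may assume $Q_I\ne\emptyset$. After restricting to its affine hull, we may assume $Q$ is full-dimensional.

Let $v\in\mathbb Z^d$, and let $v\cdot y\le\beta$ be valid for $Q_I$, tight at an integer point $z\in Q$, and not valid for $Q$. The cap
$$C=\{y\in Q:v\cdot y\ge\beta\}$$
is full-dimensional, and its interior misses $Q_I$. By hypothesis, the interior of $C-C$ contains no vector $2Ru$ with $u\in\mathbb Z^d\setminus\{0\}$. In particular $C$ has no integral recession direction, so it is bounded.

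Let $\|w\|=\max_Cw\cdot y-\min_Cw\cdot y$. This norm is dual to the one with unit ball $C-C$. By (G1), Lemma 1 applies to it with $\rho\ll R$.

Call $\max_{Q^{(k)}}v\cdot y-\beta$ the *gap* of $Q^{(k)}$, and let $h$ be the gap of $Q$.

*Step 1: reducing the gap.* Suppose $Q'=Q^{(k)}$ has gap $h'$. Let $w\in\mathbb Z^d$, $t>0$ and $\epsilon=\|w-tv\|$. We claim that after $O(1+th')$ further rounds the gap is at most $2\epsilon/t$.

We may assume $th'>2\epsilon$. For $y\in C$ we have
$$|w\cdot(y-z)-t(v\cdot y-\beta)|\le\epsilon.\tag{3}$$
So a point $x^*\in Q'$ attaining the gap has $w\cdot(x^*-z)>\epsilon$, while every $y\in Q'$ with $v\cdot y=\beta$ satisfies
$$w\cdot(y-z)\le\epsilon.\tag{4}$$
If $y\in Q'$ and $v\cdot y<\beta$, then the segment from $y$ to $x^*$ crosses the hyperplane $v\cdot y=\beta$. Therefore $y$ also satisfies (4).

Thus (4) is valid for $Q_I$, and $w\cdot(y-z)\le\epsilon+th'$ is valid for $Q'$. By (C2), inequality (4) is valid after $O(1+th')$ rounds. Together with (3), this proves the claim.

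*Step 2: closing the gap.* For $j\le0$, let $(w_j,t_j)$ attain $\epsilon_j$ in Lemma 1. As $v$ is integral, $\epsilon_0=0$. Let $j_0\le0$ be the largest index with $3^{j_0+1}h\le1$, and apply Step 1 with $j=j_0,\dots,0$ in turn.

The first application takes $O(1)$ rounds. The one with index $j>j_0$ takes
$$O(1+t_j\epsilon_{j-1}/t_{j-1})=O(1+\epsilon_{j-1})$$
rounds. The last leaves gap zero. By Lemma 1, $v\cdot y\le\beta$ is valid after $O(R+\log(2+h))$ rounds.

*Step 3: the initial gap.* It remains to describe $Q_I$ by inequalities for which $h\ll R^{d+1}$.

If $Q_I$ is full-dimensional, use its facets, with $v$ primitive. A facet contains $d$ affinely independent integer points, so $\operatorname{vol}C\ge h/d!$. Minkowski's first theorem gives $\operatorname{vol}(C-C)\le(4R)^d$. Hence $h\ll R^d$.

Otherwise $Q\setminus Q_I$ is dense in $Q$. The hypothesis then shows that the interior of $Q-Q$ contains no vector $2Ru$ with $u\in\mathbb Z^d\setminus\{0\}$. So $Q$ is bounded, and by (G1) a unimodular map takes it into a cube of side $O(R)$. By Cramer's rule, the lattice polytope $Q_I$ is defined by tight inequalities whose normals are integral with entries $O(R^d)$. These have $h\ll R^{d+1}$. $\square$

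## 4 The Chvátal rank of a matrix

Fix an integral matrix $B$ with $d$ columns and rank $d$, and a rational vector $q$. Write $\theta=\theta(B)$. For a set $S$ of rows, put
$$Q_S=\{y\in\mathbb R^d:B_Sy\le q_S\}.$$
For the next two lemmas, fix $S$ and $u\in\mathbb Z^d$ with $B_Su\ne0$. Define
$$J=\{i\in S:B_iu=0\},\qquad M=S\setminus J,\qquad \|y\|_u=\max_{i\in M}\frac{|B_iy|}{|B_iu|}.$$
The last expression is a seminorm.

**Lemma 2.** *There is $c=c(d)\ge1$ such that, for every $J'\subseteq J$, the space $G=\ker B_{J'}$ is spanned by integer vectors $y$ with $\|y\|_u\le c\theta$.*

*Proof.* The seminorm induces a norm on $G/G_0$, where $G_0=G\cap\ker B_M$. The space $G_0$ is spanned by integer vectors of seminorm zero. Let $\xi$ be a nonzero linear functional on $G$ that vanishes on $G_0$ and is integral on $G\cap\mathbb Z^d$. By (G1), it suffices to show that its dual norm is at least $1/\theta$.

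By linear programming duality, this dual norm equals
$$\min\Bigl\{\sum_{i\in M}|w_i|\,|B_iu|:\ \xi=\sum_{i\in M}w_iB_i\ \text{ on }G\Bigr\}.$$
Choose a minimizer of minimal support. The rows in its support are then linearly independent on $G$.

Since $G\cap\mathbb Z^d$ is a primitive lattice, $\xi$ extends to an integral functional $\tilde\xi$ on $\mathbb R^d$. The difference $\tilde\xi-\sum_{i\in M}w_iB_i$ vanishes on $G$, so it is a combination of independent rows indexed by $J'$. The two sets of rows together are independent. Extend them to a nonsingular submatrix $B_\tau$.

We have now written $\tilde\xi=\sum_{i\in\tau}w_iB_i$, so $w\in(B_\tau\mathbb Z^d)^*$. The rows in $J'$ annihilate $u$. Hence $[B_\tau u,w]$ equals the dual norm of $\xi$. It is nonzero, and therefore at least $1/\theta$. $\square$

The next lemma allows us to ignore constraints with enough slack. It is in the spirit of Gomory's theorem on right-hand sides deep in a cone [13], but here slack is measured relative to $u$. The exchange of circuits in the proof is the standard proximity argument of [9].

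**Lemma 3.** *Let $R=\lceil3dc\theta\rceil$. If $x\in(Q_J)_I$ and $B_ix+R|B_iu|\le q_i$ for all $i\in M$, then $x\in(Q_S)_I$.*

*Proof.* The hypotheses define a rational polyhedron, and $(Q_S)_I$ is closed. So we may assume that $x$ is rational. Write $x$ as the average of points $z_1,\dots,z_s\in Q_J\cap\mathbb Z^d$, with repetitions allowed. For this $s$, choose the points to minimize the nonnegative integer $\sum_k|B_Jz_k|^2$. Put $F=\ker B_J$.

Fix $k$. The vector $B_J(z_k-z_1)$ is a sum of at most $d$ support-minimal vectors of $B_J\mathbb R^d$, each sign-compatible with it. Each summand spans $B_J(\ker B_{J'})$, where $J'$ is its zero set. By Lemma 2 we can therefore write
$$z_k-z_1=f_k+e_k,\qquad f_k\in F,\qquad e_k=\sum_l\alpha_lg_l,$$
with at most $d$ terms. Here $\alpha_l>0$, $g_l\in\mathbb Z^d$, $\|g_l\|_u\le c\theta$, and $B_Jg_l\neq0$ is sign-compatible with $B_J(z_k-z_1)$.

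Suppose some $\alpha_l>1$. Replace $z_1,z_k$ by $z_1+g_l,\ z_k-g_l$. By sign-compatibility both points lie in $Q_J$. The average is unchanged, and the objective changes by
$$2B_Jg_l\cdot\bigl(B_Jg_l-B_J(z_k-z_1)\bigr)\le2(1-\alpha_l)|B_Jg_l|^2<0.$$
This contradicts minimality. Hence $\|e_k\|_u\le dc\theta$ for all $k$.

Let $\bar e$ be the average of the $e_k$, and put $x_k=x+e_k-\bar e$. These points have average $x$, and they satisfy $x_k\in z_k+F$ and $\|x_k-x\|_u\le2dc\theta$.

By Lemma 2, $z_k+F$ is tiled by parallelepipeds with integer vertices and edges of seminorm at most $c\theta$. So $x_k$ is a convex combination of integer points $z\in z_k+F$ with $\|z-x\|_u\le3dc\theta$. These points satisfy the constraints in $J$ because $z_k$ does. They satisfy those in $M$ by the slack assumption. $\square$

*Proof of Theorem 2.* Adjoining the negatives of the rows of $B$ does not change $\theta$. For the upper bound it thus suffices to treat the polyhedra $Q_S$.

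Suppose that $\operatorname{cr}Q_J\le k$ for all $J\subsetneq S$, and let $Q=Q_S^{(k)}$. Then $Q\subseteq(Q_J)_I$ for all such $J$. If $x\pm Ru\in Q$ with $u\in\mathbb Z^d\setminus\ker B_S$, Lemma 3 gives $x\in Q_I$. So Proposition 1 applies to $Q/\ker B_S$, and
$$\operatorname{cr}Q_S\le k+O(\theta).$$
Starting from $Q_\emptyset=\mathbb R^d$, induction gives $\operatorname{cr}Q_S\ll|S|\,\theta$.

By the Doignon–Bell–Scarf theorem [23, §16.5], an integer-infeasible system in $\mathbb R^d$ has an integer-infeasible subsystem of at most $2^d$ inequalities. Let $v\cdot y\le\beta$ be an integral inequality valid for $(Q_S)_I$, and apply this theorem to $B_Sy\le q_S$, $v\cdot y\ge\beta+1$. It shows that the inequality is valid for some $(Q_{S'})_I$ with $S'\subseteq S$ and $|S'|\le2^d$. Hence $\operatorname{cr}Q_S\ll\theta$.

For the lower bound, let $u=B_\tau y_0$ with $y_0\in\mathbb Z^d$, and $w\in(B_\tau\mathbb Z^d)^*$, satisfy $[u,w]=1/\theta$. Pick $j\in\tau$ with $u_jw_j\ne0$. Define $x$ by $B_jx=1/(2w_j)$ and $B_ix=0$ for $i\in\tau\setminus\{j\}$. Let $Q$ be given by the following constraints, for $i\in\tau$:
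$$B_iy=0\quad\text{if }u_i=0,\qquad u_iB_i(y-x)\ge0\quad\text{if }u_i\ne0.$$
Every integer $y$ has $w\cdot B_\tau(y-x)\in\frac12+\mathbb Z$, and hence $[B_\tau(y-x),w]\ge\frac12$. The left side is affine on $Q$, so this inequality holds on $Q_I$. At $x+ty_0$ the left side equals $t/\theta$.

Finally, $x$ is a convex combination of finitely many integer points of the rational subspace $\operatorname{aff}Q$. Adding a large integer multiple of $y_0$ moves them all into $Q$. So the ray $x+\mathbb R_{\ge0}y_0$ meets $Q_I$, and (C3) gives $\operatorname{cr}Q\ge\theta/2$. $\square$

## 5 Typical values of $\theta$

Put $L=\log T$.

### 5.1 Reduction to one congruence

For $N\ge1$ and $g\in(\mathbb Z/N)^k$, let
$$\Gamma(N,g)=\{x\in\mathbb Z^k:g\cdot x\equiv0 \bmod N\}.$$
Its dual is $\mathbb Z^k+\mathbb Z\,g/N$. Under the *cyclic model* $\mathbf P_{\rm c}$, we choose $N$ uniformly from $\{1,\dots,T\}$ and then $g$ uniformly. Intersecting $\Gamma(N,g)$ with a coordinate subspace $\mathbb R^S$ gives $\Gamma(N,g_S)$, which follows the cyclic model in dimension $|S|$.

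**Lemma 4.** *Fix $\sigma\subseteq[n]$ of size $m$, and $\varepsilon>0$. There is $K$ such that, for all large $T$, there are a set $\mathcal A'\subseteq\mathcal A(T)$ of probability at least $1-\varepsilon$ and a map $A\mapsto(N,g)$ on $\mathcal A'$ with these properties.*

1. *The set $\sigma$ is a basis, and $a\Gamma(N,g)\subseteq\Gamma_\sigma\subseteq\Gamma(N,g)$ for some positive integer $a\le K$.*
2. *For every event $E$, we have $\mathbf P(A\in\mathcal A',\ (N,g)\in E)\le K\,\mathbf P_{\rm c}(E)$.*

*Proof.* The ratio $|\det A_\sigma|/\Delta(A)$ is a continuous function of $\ker A$, and it is nonzero almost everywhere. By (G3), there is $K_1\ge1$ such that $|\det A_\sigma|\ge T/K_1$ with probability at least $1-\varepsilon/2$ for large $T$. Consider only such matrices. By Cramer's rule, the entries of $A_\sigma^{-1}A_\tau$ are at most $K_1$ in absolute value.

Choose the representative for which $A_\sigma$ is in upper triangular Hermite normal form, with diagonal $a_1,\dots,a_m$. Put $N=a_m$ and $a=a_1\cdots a_{m-1}$, and let $g$ be the last row of $A_\tau$ modulo $N$. Back substitution gives the inclusions in (1).

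Fix $a_1,\dots,a_m$ and $g$. There are $\prod_ja_j^{j-1}$ choices for $A_\sigma$. Choose each column of $A_\tau$ from the bottom up. Its last entry has at most $3K_1$ possible values, and its $j$th entry, for $j<m$, has at most $3K_1a_j$. So the number of matrices is at most
$$(3K_1)^{md}\,a^{n-2}N^{m-1}.\tag{5}$$
Summing over $g$ and $N\le T/a$ gives at most $(3K_1)^{md}T^na^{-2}$. The sum of $a^{-2}$ over all $(a_1,\dots,a_{m-1})$ converges. By (G3), we can therefore impose $a\le K_2$, for some constant $K_2$, at a further cost of $\varepsilon/2$ in probability. This defines $\mathcal A'$.

By (5), each pair $(N,g)$ now arises with probability $O_{K_1,K_2}(T^{-d-1})$. Its probability under $\mathbf P_{\rm c}$ is at least $T^{-d-1}$. This proves (2). $\square$

We record two elementary estimates for $\Gamma=\Gamma(N,g)$, where $k\ge2$, $N$ is fixed and $g$ is uniform.

First, let $u=\gamma u'\ne0$, where $\gamma$ is the greatest common divisor of the entries of $u$. Then $u$ is a primitive vector of $\Gamma$ exactly when the uniform residue $g\cdot u'$ has order $\gamma$. Thus
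$$\Pr(u\text{ is primitive in }\Gamma)\le\frac\gamma N\,\mathbf 1_{\gamma\mid N}.\tag{6}$$

Second, let $w\in\mathbb Q^k$ have least common denominator $q$. The cyclic group $\Gamma^*/\mathbb Z^k$ has at most $\varphi(q)$ elements of order $q$, where $\varphi$ is Euler's function. The group $(\mathbb Q/\mathbb Z)^k$ has at least $q^k/\zeta(2)$ such elements. The group $\mathrm{GL}_k(\mathbb Z)$ permutes them transitively and preserves the law of $g$. Thus
$$\Pr(w\in\Gamma^*)\ll\varphi(q)\,q^{-k}\,\mathbf 1_{q\mid N}.\tag{7}$$

We also use that $\sum_{q\mid N}\varphi(q)=N$, and that the average of $\sum_{\gamma\mid N}1/\gamma$ over $N\le T$ is at most $\zeta(2)$.

### 5.2 The upper estimate

**Proposition 2.** *In dimension $d\ge2$, for every fixed $t\ge1$,*
$$\limsup_{T\to\infty}\ \mathbf P_{\rm c}\bigl(\theta(\Gamma(N,g))>t\,\ell_d(T)\bigr)\ll1/t.$$

*Proof.* Put $R=t\ell_d(T)$. The probability that $\gcd(g_i,N)>R$ is at most $\sum_{e>R}e^{-2}$. At a cost of $o(1)$ in probability, we may assume that $\gcd(g_i,N)\le R$ for all $i$, and that $N\ge T/L$.

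Suppose $0<[u,w]<1/R$. We may take $u$ primitive in $\Gamma$. Write $w\equiv sg/N$ modulo $\mathbb Z^d$. If some $w_i=0$, then $N\mid sg_i$, so $\gcd(g_i,N)\,w$ is integral. This would give $[u,w]\ge1/R$. Hence $w$ has no zero entry. Also, the integer $u\cdot w$ must vanish, so the support of $u$ has size $k\ge2$.

Restrict to that support. It suffices to bound, in each dimension $2\le k\le d$, the probability of a *bad pair*. By this we mean a primitive $u\in\Gamma$ and a vector $w\in\Gamma^*$, neither with a zero entry, such that $[u,w]<1/R$. A bad pair satisfies
$$u\cdot w=0,\qquad1\le|u_i|\le T,\qquad0<|w_i|<1.$$

Write $\Pi(x)=\prod_i|x_i|$. There are $\ll XL^{k-1}$ integer vectors with $1\le|x_i|\le T$ and $\Pi(x)\le X$. In the ranges above, summing (6) and (7) therefore gives, for $\eta>0$,
$$\mathbf P_{\rm c}\bigl(\exists\text{ primitive }u\in\Gamma:\Pi(u)\le\eta N\bigr)\ll\mathbf E\sum_{\gamma\mid N}\frac\gamma N\cdot\frac{\eta N}{\gamma^k}L^{k-1}\ll\eta L^{k-1},\tag{8}$$
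$$\mathbf P_{\rm c}\bigl(\exists\,w\in\Gamma^*:\Pi(w)\le\eta/N\bigr)\ll\mathbf E\sum_{q\mid N}\frac{\varphi(q)}{q^k}\cdot\frac{\eta q^k}NL^{k-1}=\eta L^{k-1}.\tag{9}$$

*The case $k=2$.* Here $w$ is a nonzero integer multiple of $(u_2,-u_1)/\det\Gamma$, and $\det\Gamma\le N$. So $\Pi(u)<N/R$. By (8), a bad pair has probability $\ll L/R\le1/t$.

*The case $k\ge3$.* Apply (8) and (9) with $\eta=L^{-k}$, and note that $\Pi(u)\Pi(w)<1$. Outside an event of probability $O(1/L)$, every bad pair satisfies
$$NL^{-k}<\Pi(u)<NL^k.\tag{10}$$

Fix $N$ and $u=\gamma u'$ satisfying (10). Fix also $w=p/q$ orthogonal to $u$, with least common denominator $q$. After a unimodular change of coordinates, $u'$ is the first unit vector, $w=(0,w')$, and $g=(g_1,g')$ is still uniform. If $g_1$ has order $\gamma$, then $w\in\Gamma^*$ is equivalent to $w'\in\Gamma(N/\gamma,g')^*$. Since $k-1\ge2$, estimates (6) and (7) give
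$$\Pr(u\text{ is primitive in }\Gamma,\ w\in\Gamma^*)\ll\frac\gamma N\,\varphi(q)\,q^{1-k}\,\mathbf 1_{\gamma q\mid N}.\tag{11}$$

Return to the original coordinates and count the possible $p$. The vectors $(u_ip_i)_i$ with $p\in\mathbb Z^k$ and $u\cdot p=0$ form a sublattice of $\mathbb Z^k$ of rank $k-1$ and determinant $\sqrt k\,\Pi(u)/\gamma$. We need its points of norm at most $q/R$ that have no zero entry.

Let $j$ be the number of its successive minima that are at most $q/R$. If $j=k-1$, then (G2) bounds the count by $O(\gamma(q/R)^{k-1}/\Pi(u))$.

Suppose $j\le k-2$ and the count is nonzero. Choose $i$ with $|u_i|=\|u\|_\infty$. Independent vectors attaining the first $j$ minima span all the points being counted, so one of them has nonzero $i$th entry. Hence $\lambda_j\ge\|u\|_\infty$. All minima are at least one, so (G2) bounds the count by $O(q^{k-2}/\|u\|_\infty)$.

Multiply these counts by (11) and sum over $q\mid N/\gamma$. The probability that $u$ belongs to a bad pair is
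$$\ll\frac{\gamma}{R^{k-1}\Pi(u)}+\frac{\gamma\,\nu(N)}{N\|u\|_\infty},\tag{12}$$
where $\nu(N)=N^{o(1)}$ is the number of divisors of $N$.

We now sum over $u$. For fixed $\gamma$ and $u'_1,\dots,u'_{k-1}$, condition (10) confines $|u'_k|$ to an interval whose endpoints have ratio $L^{2k}$. Thus $\sum_{u'}1/\Pi(u')\ll L^{k-1}\log L$. Since $\sum_\gamma\gamma^{1-k}$ converges, the first term of (12) contributes
$$\ll(L/R)^{k-1}\log L\le t^{-2}.$$
For the second term, (10) gives $\|u\|_\infty\ge N^{1/k}/L$ and $\sum_u\gamma\ll NL^{2k-1}$. Its contribution is $\ll\nu(N)N^{-1/k}L^{2k}$, which is $o(1)$ for $T/L\le N\le T$. $\square$

### 5.3 The lower estimate

Let $k\in\{2,3\}$. Let $X=\mathrm{SL}_k(\mathbb R)/\mathrm{SL}_k(\mathbb Z)$ be the space of lattices of determinant one, with its invariant probability measure $\mu$. We use the standard decay of matrix coefficients on $L^2(X)$; see [10], [18, Ch. V] and [19, §3].

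**(M)** There is $\alpha>0$ with the following property. Suppose $f\in L^2(X)$ is real, has mean zero, and its $\mathrm{SO}(k)$-translates span a space of dimension at most $r$. Then, for $D\in\mathrm{SL}_k(\mathbb R)$,
$$\Bigl|\int f(D\Lambda)f(\Lambda)\,d\mu(\Lambda)\Bigr|\ll_r\|D\|^{-\alpha}\|f\|_2^2.$$

Define
$$\Omega=\{s\in\mathbb R^k:|s|=1,\ s_i\ge\tfrac12\text{ for all }i\},$$
$$\mathcal D=\Bigl\{\operatorname{diag}(e^{j_1},\dots,e^{j_k}):\ j\in\mathbb Z^k,\ \sum_i j_i=0,\ |j_i|\le \frac L{4k}\Bigr\}.$$
Call a lattice $\Lambda\subset\mathbb R^k$ *$R$-good* if there are $D\in\mathcal D$ and nonzero $u\in\Lambda$, $w\in\Lambda^*$ with
$$Du/|Du|\in\Omega,\qquad|Du|\,|D^{-1}w|\le1/R.$$
This property is invariant under scaling of $\Lambda$.

**Lemma 5.** *Fix $0<\delta<1$ and put $R=\delta\ell_k(T)$. For large $T$, the lattices in $X$ that are not $R$-good have measure $\ll\delta$.*

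*Proof.* Let $E=\{\Lambda\in X:\lambda_1(\Lambda)\lambda_1(\Lambda^*)\le1/R\}$.

If a basis of $\Lambda$ has Gram–Schmidt lengths $a_1,\dots,a_k$, then $\lambda_1(\Lambda)\le a_1$ and $\lambda_1(\Lambda^*)\le1/a_k$. Put $r_i=a_{i+1}/a_i$. Consider the Siegel set of bases with all $r_i\ge1$ and Gram–Schmidt coefficients in $[-\frac12,\frac12]$. It maps to $X$ with bounded multiplicity. On it, Haar measure has density proportional to $\prod_ir_i^{-i(k-i)-1}$ in the variables $r_i$. Integrating over $\prod_i r_i\ge R$ gives $\mu(E)\gg1/R$ for $k=2$. For $k=3$ it gives
$$\mu(E)\gg\int_1^Rr_1^{-3}\int_{R/r_1}^\infty r_2^{-3}\,dr_2\,dr_1=\frac{\log R}{2R^2}.$$
Since $|\mathcal D|\gg L^{k-1}$, in both cases
$$|\mathcal D|\,\mu(E)\gg1/\delta\quad\text{for large }T.\tag{13}$$

Fix an even polynomial $\psi$ that has positive mean on the unit sphere and is nonpositive there outside $\Omega\cup-\Omega$. One choice is $\psi(s)=(s\cdot s_0)^{2j}-c^{2j}$, where $s_0=(1,\dots,1)/\sqrt k$, the constant $c<1$ is close to one, and $j$ is large.

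Almost every $\Lambda$ has a unique pair $\pm u$ of shortest vectors. Put
$$f(\Lambda)=\mathbf 1_E(\Lambda)\,\psi(u/|u|).$$
The set $E$ is rotation-invariant. Hence $\int f\,d\mu\gg\mu(E)$, and the rotations of $f$ span a space whose dimension is bounded in terms of $\deg\psi$. Also $\|f\|_2^2\ll\mu(E)$.

Let $Z(\Lambda)=\sum_{D\in\mathcal D}f(D\Lambda)$. Its mean is $\gg|\mathcal D|\mu(E)$. Apply (M) to $f-\int f\,d\mu$. Since $\sum_j e^{-\alpha\max_i j_i}$ converges over the integer vectors $j$ of sum zero, the variance of $Z$ is $\ll|\mathcal D|\mu(E)$. Chebyshev's inequality and (13) give $\mu(Z\le0)\ll\delta$.

If $Z(\Lambda)>0$, then $f(D\Lambda)>0$ for some $D\in\mathcal D$, and so $\Lambda$ is $R$-good. $\square$

**Proposition 3.** *Let $k\in\{2,3\}$ and $\varepsilon>0$. There is $K$ such that, for large $T$, the following holds with $\mathbf P_{\rm c}$-probability at least $1-\varepsilon$. There are a vector $u\in\Gamma(N,g)$ with all entries positive and a nonzero $w\in\Gamma(N,g)^*$ such that $[u,w]\le K/\ell_k(T)$.*

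*Proof.* Write $\Gamma=\Gamma(N,g)$. By (6), the probability that $\lambda_1(\Gamma)\le(\eta N)^{1/k}$ is $\ll\eta$. So for a suitable $K_1=K_1(\varepsilon)$, with probability at least $1-\varepsilon/2$ we have
$$N\ge T/K_1,\qquad\gcd(N,g_1,\dots,g_k)\le K_1,\qquad\lambda_1(\Gamma)\ge T^{1/k}/K_1.$$
Restrict the probability measure to this event. For the rest of the proof, constants may depend on $K_1$.

We have $T\ll\det\Gamma\le T$. By Minkowski's second theorem and basis reduction, we can choose for each such $\Gamma$ a basis matrix $V$ with positive determinant and entries $O(T^{1/k})$.

A given $\Gamma$ arises from at most $K_1$ values of $N$. For each of them it arises from at most $T$ values of $g$, since $g/N\in\Gamma^*/\mathbb Z^k$. So each matrix $V$ has probability $O(T^{-k})$.

Let $Y$ be independent and uniform on $[0,1)^{k\times k}$. Then $T^{-1/k}(V+Y)$ has bounded Lebesgue density. For large $T$, it lies in a fixed compact set of matrices of positive determinant. Therefore the law of $(V+Y)\mathbb Z^k$, rescaled to determinant one, is at most a constant multiple of $\mu$.

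Choose $\delta$ small in terms of $\varepsilon$ and $K_1$, and put $R=\delta\ell_k(T)$. By Lemma 5, the lattice $(V+Y)\mathbb Z^k$ is $R$-good outside a further event of probability $\varepsilon/2$.

Let $D,u_1,w_1$ witness this, and put $H=V(V+Y)^{-1}$. Then $u=Hu_1\in\Gamma$ and $w=H^{-\top}w_1\in\Gamma^*\setminus\{0\}$. We have $H=I+O(T^{-1/k})$, so the definition of $\mathcal D$ gives
$$H':=DHD^{-1}=I+O(T^{-1/(2k)}).$$
Now $Du=H'Du_1$ and $D^{-1}w=H'^{-\top}D^{-1}w_1$. For large $T$, all entries of $u$ are therefore positive, and
$$[u,w]=[Du,D^{-1}w]\le|Du|\,|D^{-1}w|\le2/R.\qquad\square$$

## 6 Proof of the main result

It remains to turn the pair from Proposition 3 into a lower bound for most right-hand sides.

**Lemma 6.** *Let $A\in\mathcal A(T)$, let $\sigma$ be a basis, and let $\emptyset\ne S\subseteq\tau=[n]\setminus\sigma$. Regard $\Gamma'=\Gamma_\sigma\cap\mathbb R^S$ as a lattice in $\mathbb R^S$. Let $u\in\Gamma'$ have positive entries, let $w\in(\Gamma')^*$ be nonzero, and put $\eta=[u,w]$. Then, for $\delta>0$, the set*
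$$\{b\in\mathbb Z^m\cap\operatorname{cone}A_\sigma:\ \operatorname{cr}\mathcal P(A,b)<\delta/\eta\}$$
*has upper density at most $2\delta+\eta$.*

*Proof.* Since $A\mathbb Z^n=\mathbb Z^m$, the classes of $b$ modulo $A_\sigma\mathbb Z^m$ correspond bijectively to the cosets
$$W=\{x\in\mathbb Z^\tau:A_\tau x\equiv b\bmod A_\sigma\mathbb Z^m\}$$
of $\Gamma_\sigma$ in $\mathbb Z^\tau$. Projection to $\mathbb R^\tau$ identifies $\mathcal P(A,b)$ with
$$\{x\ge0:A_\sigma^{-1}A_\tau x\le A_\sigma^{-1}b\},$$
and its integer points with the points of $W$ in this set.

Let $p$ be the lexicographically least nonnegative point in the projection of $W$ to $\mathbb Z^{\tau\setminus S}$. If $S=\tau$, this is the empty vector. The fibre
$$W'=\{x\in\mathbb Z^S:(x,p)\in W\}$$
is a coset of $\Gamma'$. So $w\cdot x$ has a constant value $\omega(W)\in\mathbb R/\mathbb Z$ on it.

Translating $W$ by $s\in\mathbb Z^S$ leaves $p$ unchanged and adds $w\cdot s$ to $\omega(W)$. For a uniform coset $W$, the value $\omega(W)$ is therefore uniform on $q^{-1}\mathbb Z/\mathbb Z$, where $q$ is the least common denominator of $w$. Some entry satisfies $0<|w_i|\le\eta$, so $q\ge1/\eta$. Hence, for all but a fraction $2\delta+\eta$ of the cosets, $\omega(W)$ has distance at least $\delta$ from zero.

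Fix such a coset. Then
$$\sum_{i\in S}|w_i|x_i\ge\delta\qquad\text{for all nonnegative }x\in W'.\tag{14}$$
Consider the ray $x(t)=(tu,p)$, $t\ge0$. If $x(t)$ lies in the integer hull, then by the minimality of $p$ it is a convex combination of nonnegative points of $W'\times\{p\}$. By (14), $t\ge\delta/\eta$.

On the other hand, the origin is a convex combination of finitely many points of $W'$. Adding $t_0u$, for a large integer $t_0$, makes them all nonnegative. Suppose all entries of $A_\sigma^{-1}b$ exceed a sufficiently large constant, independent of $b$. Then $x(0)$ and the corresponding finitely many points of $W'\times\{p\}$ are feasible, so $x(t_0)$ lies in the integer hull. As $u$ lifts to an integer vector of $\ker A$, (C3) gives $\operatorname{cr}\mathcal P(A,b)\ge\delta/\eta$.

The condition on $A_\sigma^{-1}b$ excludes a set of density zero. The residue classes are equidistributed in $\operatorname{cone}A_\sigma$, and the lemma follows. $\square$

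*Proof of Theorem 1.* Put $k=\min(d,3)$, so that $\ell_k=\ell_d$. For each $m$-subset $\sigma\subseteq[n]$, fix a $k$-subset $S$ of its complement.

The inclusions in Lemma 4 give $\theta(\Gamma_\sigma)\le a\,\theta(\Gamma(N,g))$, because a pair $(u,w)$ for $\Gamma_\sigma$ yields the pair $(u,aw)$ for $\Gamma(N,g)$. Likewise, a pair $(u,w)$ for $\Gamma(N,g_S)$ yields the pair $(au,w)$ for $\Gamma_\sigma\cap\mathbb R^S$.

Apply Lemma 4 to every $\sigma$ with failure probability $\varepsilon/(2\binom nm)$. Then apply Propositions 2 and 3, with failure probabilities small enough to absorb the constant in part (2) of that lemma. We obtain $K_0=K_0(n,\varepsilon)$ such that, for large $T$ and with probability at least $1-\varepsilon$, every $\sigma$ has these properties:

- it is a basis, and $\theta(\Gamma_\sigma)\le K_0\ell_d(T)$;
- it satisfies the hypothesis of Lemma 6 with $\eta\le K_0/\ell_d(T)$.

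Fix such a matrix $A$, and let the columns of $B$ form a lattice basis of $\ker A\cap\mathbb Z^n$. Given $b\in\mathbb Z^m$, choose $z\in\mathbb Z^n$ with $Az=b$. The map $y\mapsto z+By$ identifies $\mathbb Z^d$ with the integer solutions of $Ax=b$. It turns bounds on $x$ into bounds on $By$. By (2) and Theorem 2, every resulting polyhedron has rank at most $C_dK_0\ell_d(T)$. This proves the first assertion.

For the second, take $\delta=\varepsilon/(3\binom nm)$, and let $T$ be so large that $K_0/\ell_d(T)\le\delta$. By Carathéodory's theorem, the cones $\operatorname{cone}A_\sigma$ cover $\operatorname{cone}A$. Lemma 6 now gives
$$\operatorname{cr}\mathcal P(A,b)\ge\frac{\delta}{K_0}\,\ell_d(T)$$
outside a set of upper density at most $3\delta\binom nm=\varepsilon$. $\square$

## References

1. Aliev, I., Henk, M., Oertel, T.: Distances to lattice points in knapsack polyhedra. Math. Program. **182** (2020)
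2. Aliev, I., Letchford, A.N.: Iterated Chvátal–Gomory cuts and the geometry of numbers. SIAM J. Optim. **24** (2014)
3. Averkov, G., Conforti, M., Del Pia, A., Di Summa, M., Faenza, Y.: On the convergence of the affine hull of the Chvátal–Gomory closures. SIAM J. Discrete Math. **27** (2013)
4. Borst, S., Dadush, D., Mikulincer, D.: Integrality gaps for random integer programs via discrepancy. arXiv:2203.11863
5. Celaya, M., Henk, M.: Proximity bounds for random integer programs. Math. Program. **197**, 1201–1219 (2023)
6. Chvátal, V., Cook, W., Hartmann, M.: On cutting-plane proofs in combinatorial optimization. Linear Algebra Appl. **114/115** (1989)
7. Conforti, M., Del Pia, A., Di Summa, M., Faenza, Y., Grappe, R.: Reverse Chvátal–Gomory rank. SIAM J. Discrete Math. **29** (2015). Numbering as in arXiv:1211.0388
8. Cook, W., Coullard, C.R., Turán, G.: On the complexity of cutting-plane proofs. Discrete Appl. Math. **18** (1987)
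9. Cook, W., Gerards, A.M.H., Schrijver, A., Tardos, É.: Sensitivity theorems in integer linear programming. Math. Program. **34** (1986)
10. Cowling, M., Haagerup, U., Howe, R.: Almost $L^2$ matrix coefficients. J. Reine Angew. Math. **387** (1988)
11. Del Pia, A.: A quadratic upper bound on the Chvátal rank of polytopes in the 0/1-cube. arXiv:2609.32210
12. Eisenbrand, F., Schulz, A.S.: Bounds on the Chvátal rank of polytopes in the 0/1-cube. Combinatorica **23** (2003)
13. Gomory, R.E.: On the relation between integer and noninteger solutions to linear programs. Proc. Natl. Acad. Sci. USA **53** (1965)
14. Gruber, P.M.: Convex and Discrete Geometry. Springer (2007)
15. Henk, M.: Successive minima and lattice points. Rend. Circ. Mat. Palermo (2) Suppl. **70** (2002)
16. Hensley, D.: The largest digit in the continued fraction expansion of a rational number. Pacific J. Math. **151** (1991)
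17. Horesh, T., Karasik, Y.: Equidistribution of primitive lattices in $\mathbb R^n$. arXiv:2012.04508
18. Howe, R., Tan, E.C.: Non-Abelian Harmonic Analysis. Springer (1992)
19. Kleinbock, D.Y., Margulis, G.A.: Logarithm laws for flows on homogeneous spaces. Invent. Math. **138** (1999)
20. Oertel, T., Paat, J., Weismantel, R.: The distributions of functions related to parametric integer optimization. SIAM J. Appl. Algebra Geom. **4** (2020)
21. Schmidt, W.M.: Asymptotic formulae for point lattices of bounded determinant and subspaces of bounded height. Duke Math. J. **35** (1968)
22. Schmidt, W.M.: The distribution of sublattices of $\mathbb Z^m$. Monatsh. Math. **125** (1998)
23. Schrijver, A.: Theory of Linear and Integer Programming. Wiley (1986)
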